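# The Sample Complexity of Missingness-Pattern-Adaptive Learning: A Square Law

Claude

*Autonomous unpublished manuscript*

**Abstract**—When features are missing, the best linear classifier changes with the missingness pattern, and $d$ features allow $2^d$ patterns. Existing guarantees restrict how the classifier depends on the pattern, assume a model for the data, or need exponentially many examples. We show that none of this is necessary when features are missing completely at random. For every data distribution and every pattern distribution, one can compete with the best separate halfspace for each pattern. Up to logarithmic factors, the minimax sample complexity is the square of that for complete data: $d^2/\epsilon^2$ in the separable case and $d^2/\epsilon^4$ in the agnostic case, with matching bounds at all noise levels in between. The upper bound extends to non-linear models. Finally, under the learning with errors assumption, no learner with polynomial sample size runs in polynomial time, even if every pattern is linearly separable.

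**Index Terms**—Missingness patterns, adaptive learning, incomplete data classification, minimax rates, VC dimension.

## 1 Introduction

Medical records, surveys and sensor logs are often incomplete, both when a classifier is trained and when it is used. The best weights for the observed features depend on which other features are absent. Gong et al. [1] describe this as a competition between missingness patterns. One classifier per pattern would remove the competition, but most patterns may be too rare to train on. They therefore generate the weights from a low-rank dictionary that is affine in the pattern, and they bound the generalization error within that class.

The same compromise is common in the literature. Rostamizadeh et al. [2] adopt affine dependence after proving an exponential lower bound for unrestricted dependence in an adversarial setting. Bertsimas et al. [3] build a hierarchy of restricted models because the unrestricted one has $d2^d$ parameters. This leaves open how many examples are really needed to remove the competition entirely.

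We answer this question for data missing completely at random (MCAR), with no other assumption. The pattern distribution is unknown and arbitrary, complete examples need not exist, and the test pattern may never have occurred in training. Our contributions are as follows.

- If the best pattern-specific halfspaces have average risk at most $L$, we obtain excess risk
$$\tilde O\Big(\sqrt{Ld/\sqrt n}+d/\sqrt n\Big)$$
from $n$ examples. This is the classical complete-data rate [4] with $n$ replaced by $\sqrt n$.
- We prove a matching lower bound for every $L$ and every learner, for sample sizes up to exponential in $d$. In the worst case, $n$ incomplete examples are worth about $\sqrt n$ complete ones.
- We extend the upper bound to finite non-linear classes, including finite-precision neural networks. There $d^2$ becomes the product of the VC dimension and the dual VC dimension.
- We show that the guarantee cannot be achieved efficiently under a standard cryptographic assumption, even for $L=0$. With complete data, that case is solved by linear programming.

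Section 2 reviews earlier work, and Section 3 states the model and the main results. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats computation, and Section 7 concludes.

## 2 Related Work

### 2.1 Learning After Imputation

Imputation followed by a universally consistent learner is consistent for almost every imputation function [5], but this gives no polynomial sample size. Constant imputation followed by a linear classifier can be suboptimal even for Gaussian classes under MCAR [6].

### 2.2 Learning with Incomplete Data

For least squares, separate training on each pattern has excess risk of order $d2^d/n$ [7]. Ayme et al. [8] refine this to $\sum_m\min\{\mu(m),d/n\}$, where $\mu$ is the pattern distribution. That bound still requires exponentially many examples when $\mu$ is spread out.

For classification, guarantees are known for Gaussian classes with known covariance [6], for low-rank data with well-conditioned patterns [9], and under nonparametric structural assumptions [10]. The lower bounds of Bullins et al. [11] and Kou et al. [12] concern prediction on *complete* test inputs. In particular, [12] shows that this task can need exponentially many examples under independent erasures. Our test inputs are incomplete in the same way as the training inputs. To our knowledge, no distribution-free polynomial bound was known for competing with all pattern-specific halfspaces.

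Our proofs borrow several ideas. Summarizing a distribution by a small synthetic sample comes from Blum et al. [13]. Predicting most measurements of one hidden object from a few measurements is the theme of Aaronson [14]. We also use covers built from unlabeled data [15], multiplicative weights [16], minimax arguments with covers and dual VC dimension [17], [18], and the leave-one-out analysis of stable compression [19]. The lower bounds use a randomized encoding in the sense of [20]; additive masking of features also appears in [12]. Section 6 follows the reduction from decryption to learning of [21], [22].

## 3 Fully Pattern-Adaptive Model

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences, and logarithms are natural. Table 1 lists the main symbols.

TABLE 1: Main symbols.

| Symbol | Meaning |
|---|---|
| $P$, $\mu$ | laws of the complete example and of the pattern |
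| $\mathcal H_m$ | classifiers available for pattern $m$ |
| $R^*$ | risk of the best separate classifiers |
| $V$, $V^*$ | bounds on the VC and dual VC dimensions |
| $F=(F_m)$ | local lists: a finite $F_m\subseteq\mathcal H_m$ for each $m$ |
| $G$ | global list: a finite set of rules |

### 3.1 Linear Model

Let $(x,y)\sim P$ on $\mathbb R^d\times\{\pm1\}$, and let $m\sim\mu$ on $\{0,1\}^d$ be independent of $(x,y)$. Feature $j$ is observed when $m_j=1$. The learner receives $n$ independent copies of $(m,\,m\odot x,\,y)$.

A *rule* is a family $f=(f_m)$ of classifiers in which $f_m(x)$ depends only on $m\odot x$. Write $R(h)=P(h(x)\ne y)$ and $R_\mu(f)=\sum_m\mu(m)R(f_m)$. With $\operatorname{sign}(0)=1$, let
$$\mathcal H_m=\{x\mapsto\operatorname{sign}(w^\top(m\odot x)+w_0)\},\qquad R^*=\sum_m\mu(m)\inf_{h\in\mathcal H_m}R(h).\tag{1}$$
Thus $R^*$ is the risk when the patterns do not compete at all. It is at most the risk of every linear model in [1], of any rank. The minimax excess risk is
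$$\mathcal E(n,d,L)=\inf_{\hat f}\ \sup_{(P,\mu):\,R^*\le L}\big(\mathbb E R_\mu(\hat f)-R^*\big).$$
The infimum is over all randomized learners, which may output arbitrary rules.

**Theorem 3.1.** Let $d\ge2$, $d^2\le n\le2^{cd}$ and $0\le L\le1/2$. Then
$$\frac{c}{\log n}\left(\sqrt{\frac{Ld}{\sqrt n}}+\frac d{\sqrt n}\right)\le\mathcal E(n,d,L)\le C\log^4n\left(\sqrt{\frac{Ld}{\sqrt n}}+\frac d{\sqrt n}\right).\tag{2}$$
Moreover, for all $d\ge1$, $n\ge2$ and $\zeta\in(0,1]$, there is a learner with $\hat f_m\in\mathcal H_m$ that satisfies, for every $(P,\mu)$,
$$\mathbb ER_\mu(\hat f)\le(1+\zeta)R^*+\frac{Cd\log^4n}{\zeta\sqrt n}.\tag{3}$$

The upper bound in (2) follows from (3) by optimizing $\zeta$. Some exponential limit on $n$ is needed for the lower bound, because separate training has excess risk $O(\sqrt{d2^d/n})$.

MCAR cannot be weakened to missing at random. Let the first $d/2$ features be uniform bits that are always observed. Let feature $d/2+j$ be observed exactly when $x_j=1$, and let $y$ be an arbitrary function of these bits. On each pattern a constant classifier is perfect, yet learning takes $\Omega(2^{d/2})$ examples.

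### 3.2 Extension to Non-linear Models

Now let $\mathcal H_m$ be any class of classifiers that depend only on $m\odot x$, and define $R^*$ as in (1). The dual VC dimension of a class is the VC dimension of the family of maps $h\mapsto h(x)$, indexed by $x$.

**Theorem 3.2.** Suppose each $\mathcal H_m$ has VC dimension at most $V$ and satisfies $\log|\mathcal H_m|\le\Lambda_0$. Suppose $\bigcup_m\mathcal H_m$ has dual VC dimension at most $V^*$, where $V,V^*\ge1$. Put $\ell=\log(n+\Lambda_0)$. For all $n\ge2$ and $\zeta\in(0,1]$, there is a learner with $\hat f_m\in\mathcal H_m$ that satisfies, for every $(P,\mu)$,
$$\mathbb ER_\mu(\hat f)\le(1+\zeta)R^*+\frac{C\ell^4}{\zeta}\sqrt{\frac{VV^*}{n}}.\tag{4}$$

For example, take ReLU networks with $q$ layers and $p\ge d$ parameters, each having polynomially many bits. Then $V=O(pq\log p)$ [23]. For $k$ such networks, each layer cuts every current linear region of the input space into at most $(Ckp)^d$ pieces. Dual shattering therefore requires $2^k\le(Ckp)^{dq}$, which gives $V^*=O(dq\log p)$. Hence $\tilde O(pdq^2/\epsilon^4)$ examples suffice to compete with a separate network for each pattern.

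## 4 Generalization Error Bound Analysis

The motivation is simple. A complete sample of size $N=\tilde O(d/\epsilon^2)$ would determine a good halfspace for every pattern at once. A good rule is therefore described by about $d^2/\epsilon^2$ real numbers, although the learner never sees them. A direct count of sign patterns charges about $d$ bits for each of these numbers, since every pattern chooses among about $N^d$ hyperplanes. This loses a factor of $d$.

To avoid that loss, we alternate between *local lists* $F=(F_m)$ and a *global list* $G$ of rules. Each round roughly halves the logarithm of the list size.

> **Algorithm 1: Learning a classifier for a given test pattern**
>
> **Input:** $n$ incomplete examples and the test pattern $m_{n+1}$.
>
> 1. *Seed.* Build finite local lists from $s$ examples (Lemma 4.2).
> 2. Repeat $T$ times: *pool* the local lists into a global list (Lemma 4.3), then *split* it into smaller local lists using $s$ new examples (Lemma 4.4).
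> 3. Pool once more, and *select* a rule using $s$ new examples (Lemma 4.5).
>
> **Output:** the classifier $\hat h$ that the selected rule assigns to $m_{n+1}$.

Let $\hat f_m$ be the output when $m_{n+1}=m$. If example $n+1$ is an independent test example, then $\mathbb ER_\mu(\hat f)=\mathbb ER(\hat h)$.

Let $\mu_t$ be the empirical distribution of $m_{t+1},\dots,m_{n+1}$, which the learner knows. Let $\mathcal A_t$ be the $\sigma$-field generated by the multiset of all $n+1$ patterns, the first $t$ examples, and the coins tossed before example $t+1$ is processed. Exchangeability and MCAR give
$$\text{given }\mathcal A_t,\text{ each of the examples }t+1,\dots,n+1\text{ has law }\mu_t\otimes P.\tag{5}$$
We measure the quality of lists by
$$e(F)=\mathbb E\min_{h\in F_{m_{n+1}}}R(h),\qquad e_t(G)=\mathbb E\min_{f\in G}R_{\mu_t}(f).$$
Fix $\alpha,\eta\in(0,1/2]$. We use two known results.

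**Lemma 4.1.** (a) (Haussler [24].) Let a class of binary functions have VC dimension at most $V\ge1$. For every probability measure $\nu$ and $\delta\in(0,1]$, there is a subclass of size at most $e(V+1)(2e/\delta)^V\le(30/\delta)^V$ such that each function in the class differs from some member of the subclass on a set of $\nu$-measure at most $\delta$.

(b) (Milnor–Thom; see [25].) A subset of $\mathbb R^W$ defined by polynomial equations of degree at most $k$ has at most $k(2k-1)^{W-1}$ connected components. Each component is path connected.

Below we choose points and paths in such components. By semialgebraic triviality [25], these choices can be made measurably in the coefficients.

### 4.1 Finite Lists from Real-Valued Data

**Lemma 4.2 (Seed).** For the classes (1), let $N=\lceil C(d/\alpha)\log(d/\alpha)\rceil$ and $W=(d+1)N$. From $s\ge W/\alpha$ examples one can build local lists with $\log|F_m|\le Cs^2\log s$ and $e(F)\le R^*+7\alpha$.

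*Proof:* Let $Z=(z_1,\dots,z_N)\in\mathbb R^W$, with $z_j\in\mathbb R^{d+1}$. For a pattern $m$ with $l$ observed features, let $z_{j,m}$ consist of the $l$ corresponding coordinates of $z_j$ and its last coordinate. Define $\bar x_m$ in the same way from $(x,1)$.

A *chart* $J$ for $m$ consists of a sign and distinct indices $j_1,\dots,j_l$. There are at most $2N^d$ charts. Put
$$p_{m,J,x}(Z)=\pm\det[\bar x_m,z_{j_1,m},\dots,z_{j_l,m}],\qquad h_{m,J,Z}(x)=\operatorname{sign}p_{m,J,x}(Z).$$
The determinant is affine in the observed features, so $h_{m,J,Z}\in\mathcal H_m$.

*Step 1: the lists.* Draw independent $\xi_1,\dots,\xi_s$ uniformly from $(0,1)$. Each example $i$ and each chart $J$ for $m_i$ define a *wall*
$$\{Z:p_{m_i,J,x_i}(Z)^2=\xi_i\}.$$
For every intersection of at most $W$ walls, including $\mathbb R^W$ itself, mark one point in each connected component. The marks depend only on the set of defining equations. By Lemma 4.1(b), there are at most $(1+2sN^d)^W(4d)^W$ marks.

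Let $F_m$ contain $h_{m,J,Z}$ for all charts $J$ and all marks $Z$. Since $d,N,W\le s$, the size bound follows. The remaining steps belong to the analysis only.

*Step 2: a good parameter exists.* Choose $h_m^*\in\mathcal H_m$ with risk within $\alpha$ of the infimum. By increasing its bias slightly, we can arrange that its affine function is nonzero $P$-almost surely. Let $\tilde x$ be $x$ plus independent centered spherical Gaussian noise, with variance so small that
$$\Pr(h_m^*(\tilde x)\ne h_m^*(x))\le\alpha\quad\text{for all }m.$$
Draw $z_j=(\tilde x_j,1)$ from independent copies of $\tilde x$.

Fix $m$. Almost surely, any $l+1$ of the vectors $z_{j,m}$ are linearly independent. The cone
$$\{v\in\mathbb R^{l+1}:h_m^*(\tilde x_j)\,v^\top z_{j,m}\ge0\text{ for all }j\}$$
is pointed and contains the nonzero coefficient vector of $h_m^*$. It therefore has an extreme ray, which is orthogonal to exactly $l$ of the vectors. Hence some chart $J$ satisfies
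$$h_m^*(\tilde x_j)\,p_{m,J,\tilde x_j}(Z)>0\quad\text{for all }j\text{ outside }J.\tag{6}$$

Call a chart bad if $h_m^*(\tilde x)p_{m,J,\tilde x}(Z)\le0$ with probability more than $\alpha$ over a fresh $\tilde x$. Badness depends only on the points in the chart. So a fixed chart is bad and satisfies (6) with probability at most $e^{-\alpha(N-d)}$. Our choice of $N$ gives $2^{d+1}N^de^{-\alpha(N-d)}<1$. We can therefore fix one $Z$ for which every $m$ has a chart $J(m)$ that is not bad.

Suppose $h_m^*(x)p_{m,J(m),x}(Z)\le0$. Because $p$ is affine in $x$ and the noise is symmetric, $h_m^*(x)p_{m,J(m),\tilde x}(Z)\le0$ then holds with conditional probability at least $1/2$. The latter event has probability at most $2\alpha$, so the former has probability at most $4\alpha$.

Finally, $p$ is homogeneous of degree $l$ in $Z$, and equals $\pm1$ when $l=0$. A large positive multiple $Z^0$ of $Z$ therefore satisfies
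$$P\big(h_m^*(x)\,p_{m,J(m),x}(Z^0)<1\big)\le5\alpha\quad\text{for all }m.\tag{7}$$

*Step 3: some mark is almost as good.* Draw $\xi_{n+1}$ for the test example as well. Put $q_i=p_{m_i,J(m_i),x_i}$, and associate with example $i$ the single wall $\{q_i^2=\xi_i\}$. The image of a polynomial map $\mathbb R^W\to\mathbb R^{W+1}$ has Lebesgue measure zero. Hence, almost surely, no $W+1$ of these walls have a common point.

Given a set $I$ of examples, perform the following walk, starting at $Z^0$ with no example selected. Within the intersection of the selected walls, follow a path to the mark of the current component. The path depends only on the current point and the selected equations. If it meets the wall of an unselected example in $I$, stop at the first such point, select all examples in $I$ whose walls contain it, and repeat. Otherwise finish at the mark.

At most $W$ examples are ever selected. For $I=\{1,\dots,s\}$, the walk thus ends at one of the learner's marks, say $\hat Z$. Now add the test example to $I$. By symmetry, it is selected with probability at most $W/(s+1)\le\alpha$.

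If the test example is not selected, the two walks coincide and never meet its wall. If also $h^*_{m_{n+1}}(x_{n+1})\,q_{n+1}(Z^0)\ge1$, then this product stays above $\sqrt{\xi_{n+1}}$ along the walk, by continuity. By (7), the classifier $h_{m_{n+1},J(m_{n+1}),\hat Z}$ therefore disagrees with $h^*_{m_{n+1}}$ on $x_{n+1}$ with probability at most $6\alpha$. Since $\hat Z$ is independent of the test example, $e(F)\le R^*+7\alpha$. □

### 4.2 From Local Lists to a Global List

The product of the local lists is far too large. The next lemma finds a small subset of it without looking at any feature or label. It uses the fact that one draw from $P$ is a valid example for all patterns at once.

**Lemma 4.3 (Pool).** Let $F$ be $\mathcal A_t$-measurable with $\log|F_m|\le\Lambda$, where $\Lambda\ge1$. Put
$$K=\lceil\log_2((n+1)\Lambda)\rceil,\qquad B=\frac{CV^*K\log(K/\alpha)}{\eta\alpha}.$$
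From $F$ and $\mu_t$ one can build a random list $G\subseteq\prod_mF_m$ with $\log|G|\le B\Lambda+1$ and $e_t(G)\le(1+\eta)e(F)+4\alpha$.

*Proof:* Condition on $F$ and $\mu_t$. A *state* $\rho$ assigns to every $m$ a distribution $\rho_m$ on $F_m$. Initially all $\rho_m$ are uniform. A state defines the pseudometric
$$\Delta(x,x')=\sum_m\mu_t(m)\,\rho_m\{h:h(x)\ne h(x')\}.$$
For $0\le k\le K$, let $\delta_k=\frac{\alpha}{2K}\exp(-2^{k+1})$. Lemma 4.1(a), applied to the dual class, gives sets $S_k\subseteq\mathbb R^d$ and maps $\pi_k:\mathbb R^d\to S_k$ with
$$|S_k|\le(30/\delta_k)^{V^*},\qquad\Delta(x,\pi_kx)\le\delta_k.$$
These depend on the state but not on $P$.

We allow two kinds of moves. Each changes all the $\rho_m$ and is followed by normalization.

- *Level 0.* Choose $(z,y)\in S_0\times\{\pm1\}$. Multiply $\rho_m(h)$ by $1-\eta$ if $h(z)\ne y$. The price is $\gamma_0=\eta\alpha$.
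- *Level $k$, for $1\le k\le K$.* Choose $(z,z')\in S_{k-1}\times S_k$. Multiply $\rho_m(h)$ by $\exp(2^k)$ if $h(z)\ne h(z')$. The price is $\gamma_k=2^{k-1}\alpha/K$.

For each sequence of moves with total price at most $\Lambda$, draw one rule from its final state, with $f_m\sim\rho_m$. Let $G$ consist of these rules.

*Size.* In any state, the logarithm of the number of level-$k$ moves is $O(V^*(2^k+\log(K/\alpha)))$. By the choice of $B$, there are at most $e^{B\gamma_k}/(2K+2)$ such moves. So the sum of $e^{-B\cdot\text{price}}$ over all available moves is at most $1/2$. The corresponding sum over all finite sequences is at most $2$, which gives $|G|\le2e^{B\Lambda}$.

*Quality.* Let $h_m^\circ$ minimize $R$ over $F_m$. Define
$$r=\sum_m\mu_t(m)R(h_m^\circ),\qquad R(\rho)=\sum_m\mu_t(m)\,\mathbb E_{h\sim\rho_m}R(h),$$
$$\Phi(\rho)=\sum_m\mu_t(m)\log\frac1{\rho_m(h_m^\circ)}.$$
We claim that if $\Phi(\rho)\le\Lambda$ and $R(\rho)>(1+\eta)r+4\alpha$, then some move lowers $\Phi$ by at least its price.

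Every $m$ in the support of $\mu_t$ has mass at least $1/(n+1)$. Hence $\rho_m(h_m^\circ)\ge e^{-(n+1)\Lambda}$, and
$$\mu_t(m)\rho_m(h_m^\circ)>e^{-2(n+1)\Lambda}\ge\delta_K.$$
Since $\Delta(x,\pi_Kx)\le\delta_K$, it follows that
$$h_m^\circ(\pi_Kx)=h_m^\circ(x)\quad\text{for all }x.\tag{8}$$
Draw $m\sim\mu_t$ and $(x,y)\sim P$ independently. There are two cases.

First suppose that $\Pr(h_m^\circ(\pi_0x)\ne h_m^\circ(x))\le\alpha$. Make the random level-0 move $(\pi_0x,y)$. We have $\log(1-\eta)\ge-\eta(1+\eta)$, and $-\log(1-u)\ge u$ controls the normalizing factors. The expected decrease of $\Phi$ is therefore at least
$$\eta\big(R(\rho)-\delta_0\big)-\eta(1+\eta)(r+\alpha)\ge\eta\alpha.$$

Otherwise, (8) and a union bound give a level $k\ge1$ with
$$\Pr\big(h_m^\circ(\pi_{k-1}x)\ne h_m^\circ(\pi_kx)\big)>\alpha/K.$$
Make the random move $(\pi_{k-1}x,\pi_kx)$. Its two points are at distance at most $2\delta_{k-1}$. So the $\mu_t$-average of the logarithms of the normalizing factors is at most $\exp(2^k)\cdot2\delta_{k-1}=\alpha/K$. The expected decrease of $\Phi$ is at least $(2^k-1)\alpha/K\ge\gamma_k$. This proves the claim.

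Initially $\Phi\le\Lambda$, and always $\Phi\ge0$. Applying the claim repeatedly reaches a state with $R(\rho)\le(1+\eta)r+4\alpha$ at total price at most $\Lambda$. The rule drawn from this state belongs to $G$ and has expected risk $R(\rho)$. Finally, $\mathbb Er=e(F)$ by (5). □

### 4.3 From a Global List to Smaller Local Lists

**Lemma 4.4 (Split).** Let $G\subseteq\prod_m\mathcal H_m$ be $\mathcal A_t$-measurable with $\log|G|\le\Gamma$. From examples $t+1,\dots,t+s$ one can build $\mathcal A_{t+s}$-measurable local lists $F'$ with
$$\log|F'_m|\le\frac{V(\Gamma+1)}{s\alpha}+2V\log(30s),\qquad e(F')\le e_t(G)+\alpha.$$

*Proof:* Put $g=(\Gamma+1)/(s\alpha)$ and $\delta=e^{-g}/s$. A *rounding* for pattern $m$ is a map $\varphi:G\to\{f_m:f\in G\}$ that takes at most $(30/\delta)^V$ values. For every distribution $\pi$ on $G$, there is a random rounding such that
$$\mathbb E_\varphi\,\pi\{f:\varphi(f)(x)\ne f_m(x)\}\le\delta\quad\text{for every }x.\tag{9}$$
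Indeed, consider the zero-sum game between $\varphi$ and $x$. It is finite once we identify points on which all the $f_m$ take the same values. Against any distribution of $x$, Lemma 4.1(a) supplies a rounding with payoff at most $\delta$. The minimax theorem gives (9).

Give every $f\in G$ weight one. Before processing example $i$, let $\pi$ be the normalized weights, and use fresh coins to draw a rounding $\varphi_{i,m}$ satisfying (9) for every $m$. Then multiply the weight of $f$ by $e^g$ if
$$\varphi_{i,m_i}(f)(x_i)\ne f_{m_i}(x_i).$$
Let $F'_m$ be the union of the images of the $s$ roundings for $m$. This gives the size bound.

By (9), each step multiplies the expected total weight by at most $1+e^g\delta=1+1/s$. The final expected total weight is thus at most $e^{\Gamma+1}$. Let $f^\circ$ minimize $R_{\mu_t}$ over $G$, and let $A$ count the steps at which its weight increases. Its final weight is $e^{gA}$, so Jensen's inequality gives $\mathbb EA\le(\Gamma+1)/g=s\alpha$.

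Both $f^\circ$ and the family $(\varphi_{i,m})_m$ are $\mathcal A_{i-1}$-measurable. By (5),
$$\begin{aligned}
e(F')&\le\frac1s\sum_i\mathbb ER\big(\varphi_{i,m_{n+1}}(f^\circ)\big)=\frac1s\sum_i\Pr\big(\varphi_{i,m_i}(f^\circ)(x_i)\ne y_i\big)\\
&\le\frac1s\sum_i\Pr\big(f^\circ_{m_i}(x_i)\ne y_i\big)+\frac{\mathbb EA}s\le e_t(G)+\alpha.\qquad\square
\end{aligned}$$

### 4.4 Proof of the Upper Bounds

**Lemma 4.5 (Select).** For $G$ as in Lemma 4.4, one can use examples $t+1,\dots,t+s$ to output $\hat h\in\mathcal H_{m_{n+1}}$ with
$$\mathbb ER(\hat h)\le(1+\eta)e_t(G)+\frac\Gamma{\eta s}.$$

*Proof:* Start with equal weights on $G$, and multiply the weight of a rule by $1-\eta$ whenever it errs. Let $\pi_i$ be the normalized weights before example $i$, and let $f^\circ$ be as above. Comparing the final total weight with the weight of $f^\circ$ gives the usual bound [16]
$$\sum_i\pi_i\{f:f_{m_i}(x_i)\ne y_i\}\le(1+\eta)\sum_i\mathbf 1\{f^\circ_{m_i}(x_i)\ne y_i\}+\frac\Gamma\eta.$$
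Choose $i$ uniformly, draw $f\sim\pi_i$, and output $f_{m_{n+1}}$. Taking expectations and applying (5) proves the lemma. □

*Proof of (3) and Theorem 3.2:* For halfspaces, take $V=V^*=d+1$ and $\Lambda_0=n^3$. For finite classes, we may assume $\Lambda_0\ge n^3$, since this changes $\ell$ by at most a constant factor. With a large constant $C_1$, set
$$T=\lceil\log_2\Lambda_0\rceil,\quad s=\Big\lfloor\frac n{T+2}\Big\rfloor,\quad\eta=\frac\zeta{2(T+2)},\quad\alpha=\frac{C_1\ell^{3/2}}\eta\sqrt{\frac{VV^*}n}.$$
If $\alpha>1/2$, the claimed bounds exceed one. Otherwise $n$ is large, $V\le n$, $1/\alpha\le\sqrt n$ and $1/s=O(\ell/n)$.

For halfspaces, $W/\alpha=O(d^2\ell/\alpha^2)=O(n/(C_1\ell)^2)$, which is at most $s$. So Lemma 4.2 applies. For finite classes, start with $F_m=\mathcal H_m$. In both cases $\log|F_m|\le\Lambda_0$ and $e(F)\le R^*+7\alpha$.

Whenever $1\le\Lambda\le\Lambda_0$, Lemma 4.3 has $B=O(V^*\ell^2/(\eta\alpha))$. Hence
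$$\frac{VB}{s\alpha}=O\Big(\frac{VV^*\ell^3}{\eta\alpha^2n}\Big)=O\Big(\frac\eta{C_1^2}\Big).\tag{10}$$
For large $C_1$, pooling and then splitting therefore replaces the bound $\Lambda$ by
$$\Lambda/2+2V\log(30n),$$
which is still at most $\Lambda_0$. It replaces $e(F)$ by at most $(1+\eta)e(F)+5\alpha$. After $T$ rounds, $\Lambda=O(V\ell)$.

Pool once more and apply Lemma 4.5. By (10), its additive term is $O(BV\ell/(\eta s))=O(\alpha\ell)$. We have used at most $(T+2)s\le n$ examples, and
$$\mathbb ER(\hat h)\le(1+\eta)^{T+2}\big(R^*+O(\alpha\ell)\big)\le(1+\zeta)R^*+O\Big(\frac{\ell^{7/2}}\zeta\sqrt{\frac{VV^*}n}\Big).\qquad\square$$

## 5 Matching Lower Bound

We now prove the left side of (2). In this section and the next, $\operatorname{sgn}$ takes values in $\{-1,0,1\}$. We first build features for which a pattern reveals one sign and essentially nothing else.

**Lemma 5.1.** Let $b,U$ be positive integers and let $Q$ be a power of two. There are a randomized map $\mathrm{Enc}:\mathbb Z^b\to\mathbb Z^{2b+1}$, distinct coordinate sets $O(a)$ for $a\in\{0,1\}^b$, and distributions $\kappa_{-1},\kappa_0,\kappa_1$ with the following properties. If $\|z\|_1\le U$ and $\sigma=\operatorname{sgn}(a^\top z)$, then:

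(i) the sum of the coordinates of $\mathrm{Enc}(z)$ in $O(a)$ has sign $\sigma$;

(ii) the joint law of these coordinates is within total variation distance $2/Q$ of $\kappa_\sigma$.

All these laws have finite support and can be sampled in time polynomial in $b,U,Q$.

*Proof:* Let $\rho=\prod_{u=1}^Uu^{e_u}$, with the $e_u$ independent and uniform on $\{1,\dots,Q\}$. Let $Q'$ be the least power of two above $QU(U!)^Q$. Independently draw $r$ uniformly from $\{1,\dots,Q'\}^b$.

The coordinates of $\mathrm{Enc}(z)$ are $r_j$ and $r_j+\rho z_j$ for each $j$, together with $-\sum_jr_j$. The set $O(a)$ selects the last coordinate and the coordinates $v_j=r_j+a_j\rho z_j$. Their sum is $\rho\,a^\top z$, which proves (i).

The selected coordinates are a fixed function of $(v,\rho\,a^\top z)$. Given $\rho$, the law of $v$ is within $\rho\|z\|_1/Q'\le1/Q$ of the law of $r$. If $u=|a^\top z|\ge1$, multiplying $\rho$ by $u$ shifts $e_u$ by one. This changes the law by at most $1/Q$. So $(v,\rho\,a^\top z)$ is within $2/Q$ of $(r,\sigma\rho)$, and the latter pair defines $\kappa_\sigma$. □

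Put $t=2\lceil\log_2n\rceil$ and $b=2t+1$. Let $\mathcal B$ be the set of vectors in $\{0,1\}^t$ with exactly $t/2$ ones, so $|\mathcal B|\ge n$. Put
$$d_1=\lfloor d/2\rfloor,\qquad d_2=\lfloor d_1/(2b+1)\rfloor,\qquad M=d_1d_2.$$
If the constant in $n\le2^{cd}$ is small, then $n$ is large, $d_2\ge1$ and $M\asymp d^2/\log n$.

A *design with gap $\beta$* consists of distinct vectors $a_1,\dots,a_K\in\{0,1\}^b$, a law for $y$, a set $\Omega\subseteq\{\pm1\}^K$, and, for each $\theta\in\Omega$, a finitely supported conditional law of $z\in\mathbb Z^b$ given $y$. We require two distributions $q_+,q_-$ of pairs $(\sigma,y)$ with these properties:

- For every $\theta\in\Omega$ and every $k$, the pair $(\operatorname{sgn}(a_k^\top z),y)$ has law $q_{\theta_k}$.
- Each of $q_\pm$ has a Bayes classifier that is nondecreasing in $\sigma$.
- For some $\sigma_0$, we have $q_\pm(\sigma_0,1)-q_\pm(\sigma_0,-1)=\pm\beta$.

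Write $H^2=\sum(\sqrt{q_+}-\sqrt{q_-})^2$ for the squared Hellinger distance.

**Lemma 5.2.** Suppose both $q_\pm$ have Bayes risk at most $L$, and that
$$4nH^2\le MK,\qquad M(1-2^{-K}|\Omega|)\le\beta/8.$$
Then $\mathcal E(n,d,L)\ge\beta/8$.

*Proof:* We use Assouad's method [26]. Take one vector $\theta^{i,g}\in\Omega$ for each $i\le d_1$ and $g\le d_2$. Generate a complete example as follows. Draw $i$ uniformly, and store the $i$th unit vector in the first $d_1$ features. Draw $y$. For each $g$, draw $z$ given $y$ using $\theta^{i,g}$, and store $\mathrm{Enc}(z)$ in the $g$th group of $2b+1$ further features. Here $U$ bounds $\|z\|_1$ throughout the design. Unused features are zero.

Independently draw $(g,k)$ uniformly. The pattern reveals the first $d_1$ features and the set $O(a_k)$ in group $g$. This mechanism is MCAR.

Let $R_B$ be the average over $(i,g,k)$ of the Bayes risk of $q_{\theta^{i,g}_k}$. By Lemma 5.1(i), each nondecreasing Bayes classifier is a threshold on the sum of the observed group features. The first $d_1$ features let one halfspace use a different threshold for each $i$. Hence $R^*\le R_B\le L$.

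In the *ideal experiment*, we draw $(i,g,k)$ uniformly, draw $(\sigma,y)\sim q_{\theta_k^{i,g}}$, and draw the observed group features from $\kappa_\sigma$. This experiment is defined for all $2^{MK}$ choices of signs. In it, the risk of any rule is at least $R_B$ plus $\beta$ times the average over $(i,g,k)$ of
$$\Pr\big(\text{the prediction in cell }(i,g,k)\text{ on a draw from }\kappa_{\sigma_0}\text{ is not }\theta_k^{i,g}\big).\tag{11}$$

Flipping one sign changes the law of one example by squared Hellinger distance $H^2/(MK)$. It therefore changes the law of the training set by at most $\sqrt{nH^2/(MK)}\le1/2$ in total variation. So, for uniformly random signs, the expectation of (11) is at least $1/4$. The ideal expected excess over $R_B$ is thus at least $\beta/4$ on average.

The choices with some $\theta^{i,g}\notin\Omega$ contribute at most $\beta/8$ to this average. Hence some admissible choice has ideal excess at least $\beta/8$. By Lemma 5.1(ii), the real and ideal expected risks differ by at most $2(n+1)/Q$. Let $Q\to\infty$. □

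*Proof of the lower bound in Theorem 3.1:* We give two designs.

*The separable design.* Let $K=\lceil\sqrt{8n/M}\rceil$ and $a_k=(1,v_k,0)$, with distinct $v_k\in\mathcal B$. Let $\Omega=\{\pm1\}^K$ and let $y$ be uniform. Draw $j$ uniformly from $\{1,\dots,K\}$, and put
$$z=\begin{cases}y\,(t/2,-v_j,0)&\text{if }\theta_j=y,\\ y\,(1,0,0)&\text{otherwise.}\end{cases}$$
Then $\sigma=0$ exactly when $j=k$ and $y=\theta_k$. In all other cases $\sigma=y$. So the law of $(\sigma,y)$ depends only on $\theta_k$, and a nondecreasing classifier has zero risk.

The gap is $\beta=1/(2K)$, at $\sigma_0=0$. Also $H^2\le\sum|q_+-q_-|=2/K$, so $4nH^2\le MK$. Lemma 5.2 gives
$$\mathcal E(n,d,L)\ge\mathcal E(n,d,0)\ge\frac{cd}{\sqrt{n\log n}}.\tag{12}$$
This proves the lower bound when $L\le d\log n/\sqrt n$.

*The noisy design.* Assume $L>d\log n/\sqrt n$. With a large constant $C_2$, let
$$K_1=\lceil1/L\rceil,\qquad K_2=\Big\lceil\frac{C_2L\sqrt n}{d\log n}\Big\rceil,\qquad\lambda=(20K_2\log n)^{-1/2}.$$
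Choose $\mathcal B_1,\mathcal B_2\subseteq\mathcal B$ of sizes $K_1,K_2$. Index the design by $k=(v,u)\in\mathcal B_1\times\mathcal B_2$, with $a_k=(1,v,u)$. For $\omega\in\{0,1\}^t$, define
$$\phi_v(\omega)=\lambda\sum_{u\in\mathcal B_2}\theta_{v,u}(-1)^{u^\top\omega}.$$
Let $\Omega$ consist of those $\theta$ for which $|\phi_v(\omega)|\le1$ for all $v,\omega$. Hoeffding's inequality gives
$$M(1-2^{-K}|\Omega|)\le MK_12^t\cdot2n^{-10}\le8n^{-6}.\tag{13}$$

If $y=1$, put $z=(1,0,0)$. If $y=-1$, draw $v'\in\mathcal B_1$ and $\omega\in\{0,1\}^t$ uniformly. Then draw $j\in\{0,\dots,t+1\}$ with probability
$$\frac{1-(-1)^j\phi_{v'}(\omega)}{t+2}.$$
These numbers sum to one because $t$ is even. Let $z$ be the integer coefficient vector of the affine function
$$(1,v,u)^\top z=2(u^\top\omega-j)+1-(t+2)\big(t/2-v^\top v'\big).$$
This value is odd, and it is positive exactly when $v=v'$ and $j\le u^\top\omega$.

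We have $\sum_{j=0}^{l}(-1)^j=(1+(-1)^l)/2$. The functions $\omega\mapsto(-1)^{u^\top\omega}$, for $u\in\mathcal B_2$, are orthonormal with mean zero. Therefore
$$\Pr(\sigma=1\mid y=-1)=\frac{t/4+1-\lambda\theta_k/2}{K_1(t+2)}=\tau(1-\gamma\theta_k),$$
where $\tau=\frac{t+4}{4K_1(t+2)}$ and $\gamma=\frac{2\lambda}{t+4}$.

Set $\Pr(y=1)=p=\tau/(1+\tau)$. Then $p\asymp L$ and $p\le\min\{L,1/5\}$. The only nonzero probabilities are
$$q_\pm(1,1)=p,\qquad q_\pm(1,-1)=p(1\mp\gamma),\qquad q_\pm(-1,-1)=1-2p\pm p\gamma.$$
The Bayes classifiers are nondecreasing and have risk at most $p$. The gap is $\beta=p\gamma$, at $\sigma_0=1$. Moreover,
$$H^2\le\sum\frac{(q_+-q_-)^2}{q_++q_-}\le3p\gamma^2,\qquad\gamma^2\asymp\frac1{K_2\log^3n}.$$
Consequently
$$\frac{4nH^2}{MK_1K_2}=O\Big(\frac{nL^2}{d^2K_2^2\log^2n}\Big),$$
which is at most one for large $C_2$. The gap satisfies $\beta\asymp\sqrt{Ld/\sqrt n}\,/\log n$, so the right side of (13) is below $\beta/8$. Lemma 5.2 and (12) complete the proof. □

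The lower bound also shows how large any fixed pattern-adaptive model must be.

**Corollary 5.2.1.** Let $d\ge2$, and let $\mathcal F$ be a class of rules whose VC dimension, as classifiers of $(m,m\odot x)$, is at most $D$. If $d^2\le D\le2^{cd}$, then
$$\sup_{P,\mu}\Big(\inf_{f\in\mathcal F}R_\mu(f)-R^*\Big)\ge\frac{cd}{\sqrt D\log^2D}.$$

*Proof:* Empirical risk minimization comes within $C\sqrt{D/n}$ of the best rule in $\mathcal F$ in expectation [4]. So the left side is at least $\mathcal E(n,d,1/2)-C\sqrt{D/n}$. Put $u=d/(\sqrt D\log^2D)$ and $n=\lceil A^4D^2\log^4D/d^2\rceil$. By (2), this difference is at least $cu/(A\log A)-Cu/A^2$. Take $A$ to be a large constant. □

Thus a model that always comes within a small $\epsilon$ of $R^*$ needs VC dimension about $d^2/\epsilon^2$, unless $\epsilon$ is exponentially small in $d$. The affine models of [1]–[3] have VC dimension $O(d^2)$.

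## 6 Limits of Efficient Training

We use the decisional learning with errors (LWE) assumption [27] in the following form. There are a modulus $4\le q\le\mathrm{poly}(k)$ and a noise law, with $|e|<q/8$ except with negligible probability, for which the following holds. For a uniform secret $\mathbf s\in\mathbb Z_q^k$ and independent uniform $\mathbf u\in\mathbb Z_q^k$, no polynomial-time algorithm distinguishes polynomially many pairs $(\mathbf u,\mathbf u^\top\mathbf s+e\bmod q)$ from uniform pairs with constant advantage.

**Theorem 6.1.** Under LWE, no learner has both of the following properties, even if it may output arbitrary rules.

(a) It uses $n\le\mathrm{poly}(d/\epsilon)$ examples, and it has expected risk at most $\epsilon$ whenever $R^*=0$ and $P$ is finitely supported on integer vectors.

(b) Its training and prediction times are polynomial in $1/\epsilon$ and the bit length of its input.

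*Proof:* Encrypt a sign $y_0$ by adding $\lfloor q/2\rfloor(1+y_0)/2$ to the last entry of an LWE pair, modulo $q$. Write the ciphertext in binary as $v\in\{0,1\}^t$, where $t=(k+1)\lceil\log_2q\rceil$. The secret determines $w\in\{0,\dots,q-1\}^t$ such that
$$w^\top v\equiv e+\lfloor q/2\rfloor(1+y_0)/2\pmod q.$$
Let $g(j)=-1$ if $j$ is at distance less than $q/4$ from $q\mathbb Z$, and let $g(j)=1$ otherwise. Then $g(w^\top v)=y_0$ except with negligible probability. Also $0\le w^\top v<K$, where $K=tq$.

Let $a(v)$ list the constant $1$ and all products $v_iv_{i'}$. For $0\le j<K$, there is an integer vector $z_j$ with $\|z_j\|_1\le4K^2$ such that
$$a(v)^\top z_j=g(j)\,(w^\top v-j)^2\quad\text{for all }v.$$
Define $P$ by drawing $j$ uniformly and setting $(x,y)=(\mathrm{Enc}(z_j),g(j))$. Define $\mu$ by revealing $O(a(v))$, where $v$ is an independent encryption of a uniform sign. The dimension $d=2t^2+3$ does not depend on $Q$. We may therefore set $\epsilon=1/(10K)$, take $n$ from (a), and let $Q$ be the least power of two above $40K(n+1)$.

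For a fixed pattern, $\sigma=y$ unless $j=w^\top v$. In that case $\sigma=0$ and $y=g(w^\top v)$. Thresholding the sum of the observed features at $1/2$ or $-1/2$ is thus perfect, and $R^*=0$.

Given $v$, the law of $(\sigma,y)$ depends only on $g(w^\top v)$ and on the public numbers of indices $j$ with each value of $g(j)$. So anyone who chooses the plaintexts can simulate examples without the secret, by drawing $(\sigma,y)$ and then drawing the observed features from $\kappa_\sigma$.

By (a) and Lemma 5.1, the learner's expected risk in this simulation is at most
$$\epsilon+\frac{2(n+1)}Q\le\frac3{20K},$$
up to a negligible term. The event $\sigma=0$ has probability $1/K$, independently of the test ciphertext and the training data. Given the pattern of a fresh ciphertext and a draw from $\kappa_0$, the learner therefore predicts the plaintext with probability at least $17/20-o(1)$.

If the LWE pairs are replaced by uniform pairs, the fresh plaintext is independent of the learner's input. The success probability is then at most $1/2$. By (b) and Lemma 5.1, this test runs in polynomial time, which contradicts LWE. □

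## 7 Conclusion and Future Work

We determined the statistical cost of removing all competition between missingness patterns under MCAR. Up to logarithmic factors, it is the square of the complete-data sample complexity, although the benchmark contains $2^d$ separately chosen halfspaces. Under LWE, this guarantee cannot be achieved in polynomial time.

Algorithm 1 is an information-theoretic procedure, and our two bounds differ by logarithmic factors. The hard instances use strongly dependent missingness indicators and features with a very large numerical range. It remains to find the exact logarithms, and to determine how the rate and the computational picture change under a margin condition or under independent erasures.
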